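\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,natbib}
\usepackage[top=2cm,bottom=2cm,right=2.5cm,left=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bnab}{\boldsymbol\nabla}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\hat f_{h,g}(\bx,z)}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Asymptotic normality of the directional-linear kernel density estimator in arbitrary dimension}
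\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise central limit theorem for the directional-linear kernel density estimator is studied when the dimension $q$ of the sphere varies freely with the sample size $n$. Among nonincreasing directional kernels, the classical theorem holds in every dimension exactly for those with bounded support and a doubling property at the endpoint. The exact order of the normal approximation error is found for them. The von Mises kernel is not in this class. For it, a necessary and sufficient condition for normality is obtained, together with the order of the error and its leading term, which is a fractional derivative of the normal distribution function. At the optimal bandwidths, normality with this kernel is lost at $q\approx4.55\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

The asymptotic normality of kernel density estimators goes back to \cite{Parzen1962}, and it was refined into an Edgeworth expansion by \cite{Hall1991}. Estimators on the $q$-dimensional sphere were proposed by \cite{Hall1987} and \cite{Bai1988}. For observations made of a direction and a real number, \cite{GP2013} introduced a product kernel estimator and proved that it is pointwise asymptotically normal if its bandwidths satisfy $nh^qg\to\infty$. Later, \cite{GP2015} found the limit law of the integrated squared error, and \cite{GP2025} proved normality on products of spheres. \cite{Bae2026} gave Berry--Esseen upper bounds for the Gaussian kernel on a compact manifold, with constants depending on the manifold. The dimension is fixed in all these limit theorems.

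In growing dimension, an estimator with an exponential kernel resembles the partition function of the random energy model. Normal and stable limits for such sums were established by \cite{Bovier2002} and \cite{BenArous2005}. \cite{Kabluchko2011} described the critical window between them when the exponents are values of independent L\'evy processes. The connection with density estimation is due to \cite{Biroli2024}, who describe normal and stable regimes for Euclidean data of dimension proportional to $\log n$. They identify the normal regime with that in which the relative variance of the estimator is exponentially small.

The purpose here is to determine when the theorem of \cite{GP2013} remains true along an arbitrary sequence of dimensions, and how accurate it is. First, the nonincreasing kernels for which a vanishing relative variance always implies normality are characterized. The Epanechnikov kernel has this property, whereas no infinitely differentiable kernel has it. Second, for the von Mises kernel, the correct necessary and sufficient condition is found. Third, for the same kernel, the leading term of the error is identified in the whole range of normality. No relation between $q$ and $n$ and no parametric form of the density are assumed.

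Section \ref{sec:back} recalls the estimator and the theory in fixed dimension. The three theorems are stated in Section \ref{sec:main}. Section \ref{sec:band} adds the bias and finds the critical dimension for the optimal bandwidths, and Section \ref{sec:conc} contains some closing comments. Auxiliary lemmas and all proofs are collected in the appendices.

\section{Background on directional-linear kernel density estimation}
\label{sec:back}

Let $\Omega_q$ be the unit sphere of $\R^{q+1}$, and let $\omega_q$ stand for both its surface measure and its area. Given a sample $(\bX_1,Z_1),\ldots,(\bX_n,Z_n)$ of a variable $(\bX,Z)$ with density $f$ on $\Omega_q\times\R$, the estimator is
\[
\fh=\frac{c_{h,q}(L)}{ng}\sum_{i=1}^nW_i,\qquad W_i=L\left(\frac{1-\bx^T\bX_i}{h^2}\right)K\left(\frac{z-Z_i}{g}\right),
\]
where $c_{h,q}(L)$ makes it integrate to one. Throughout, $K$ is a fixed bounded density on $\R$, and $L\ge0$ is a fixed bounded function with $0<\int_0^\infty L(r)r^{q/2-1}\,dr<\infty$ for all $q\ge1$. The von Mises kernel is $L(r)=e^{-r}$. Put $R(K)=\int K^2$, $\mu_2(K)=\int v^2K(v)\,dv$ and
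\[
\lambda_q(L)=2^{\frac q2-1}\omega_{q-1}\int_0^\infty L(r)r^{\frac q2-1}\,dr,\quad
b_q(L)=\frac{\int_0^\infty L(r)r^{\frac q2}\,dr}{\int_0^\infty L(r)r^{\frac q2-1}\,dr},\quad
d_q(L)=\frac{\lambda_q(L^2)}{\lambda_q(L)}.
\]
For the von Mises kernel these constants equal $(2\pi)^{q/2}$, $q/2$ and $2^{-q/2}$.

Derivatives of $f$ refer to its extension $f(\by/\|\by\|,t)$. Let $\Psi_\bx(f,\bx,z)=q^{-1}\nabla^2_\bx f(\bx,z)$, where $\nabla^2_\bx$ is the Laplacian in the directional argument, and let
\[
\mathrm{ABias}=b_q(L)\Psi_\bx(f,\bx,z)h^2+\frac12\mu_2(K)\frac{\partial^2f(\bx,z)}{\partial z^2}g^2,\qquad
N_n=\frac{nh^qg\,\lambda_q(L)f(\bx,z)}{R(K)d_q(L)}.
\]
For fixed $q$, a twice continuously differentiable $f$ with $f(\bx,z)>0$, and $h,g\to0$, Theorem 1 in \cite{GP2013} states that $N_n\to\infty$ implies
\begin{align}
\sqrt{N_n}\;\frac{\fh-f(\bx,z)-\mathrm{ABias}}{f(\bx,z)}\tod\mathcal N(0,1).\label{eq:source}
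\end{align}

\begin{rem}
The factor $\lambda_q(L)$ is absent from the statement in that paper, but it is required by the variance formula given there. The centring in \eqref{eq:source} also needs the remainder of the bias to be negligible, as happens if $nh^qg(h^4+g^4)=\mathcal O(1)$.
\end{rem}

The bias is set aside until Section \ref{sec:band}. With $\Phi$ the standard normal distribution function, define
\[
S_n=\frac{\fh-\E[\fh]}{\Var[\fh]^{1/2}},\qquad \Delta_n=\sup_{y\in\R}|\Pb(S_n\le y)-\Phi(y)|.
\]
Write $W=W_1$, $m_s=\E[W^s]$ and
\[
\nu_n=\frac{nm_1^2}{m_2},\qquad \zeta=\frac{W}{\sqrt{nm_2}},\qquad \delta_n=n\E[\min(\zeta^2,\zeta^3)].
\]
If $m_1^2/m_2\to0$, then $\nu_n^{-1}$ is equivalent to the relative variance $\Var[\fh]/\E[\fh]^2$. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from zero and infinity. The next result is a version, for nonnegative summands, of the two-sided estimates of \cite{Hall1982} and \cite{HallBarbour1984}.

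\begin{prop}\label{prop:gen}
Let the law of $W\ge0$ depend on $n$ in any way, with $0<m_2<\infty$ and $m_1^2/m_2\to0$. Then $\Delta_n\asymp\delta_n$, and
\begin{align}
\tfrac14\min\big(1,\nu_n^{-1/2}\big)\le\delta_n\le\min\Big(1,\frac{m_1m_3}{m_2^2}\,\nu_n^{-1/2}\Big).\label{eq:sandwich}
\end{align}
\end{prop}

Hence $\nu_n\to\infty$ is always necessary for normality. In the classical setting $m_1,m_2,m_3$ are all of order $h^qg$, so this condition is also sufficient and reduces to $nh^qg\to\infty$. When $q$ grows, the ratio $m_1m_3/m_2^2$ may diverge.

\section{Main results}
\label{sec:main}

From now on $q$, $f$, $\bx$, $z$, $h$ and $g$ may all depend on $n$. Such a sequence is called \emph{admissible} if it meets the following conditions.

\begin{enumerate}[label=\textbf{HD\arabic*}.,ref=\textbf{HD\arabic*}]
\item\label{hd1} The function $f(\cdot,z)$ is positive and twice continuously differentiable. For some $A=A_n\ge1$, the gradient and Hessian of $\ell=\log f(\cdot,z)$ satisfy $\|\bnab\ell\|\le Aq$ and $\|\bH\ell\|_{\mathrm{op}}\le A^2q$ on $\Omega_q$.
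\item\label{hd2} For each $v\in\R$, $f(\by,z-gv)/f(\by,z)\to1$ uniformly in $\by\in\Omega_q$. This ratio is at most $H(v)$, for a fixed function $H\ge1$ with $\int KH<\infty$.
\item\label{hd3} For large $n$, $\eps_n=A^2b_q(L)h^2\le\eps_0$, where $\eps_0>0$ is a sufficiently small constant depending only on $L$.
\end{enumerate}

Every positive twice continuously differentiable function satisfies \ref{hd1} for some $A$. A bounded $A$ already allows von Mises and Bingham densities with parameters of order $q$, which vary over the sphere by factors exponential in $q$. Condition \ref{hd2} holds, for instance, if $g\to0$ and $f$ is a finite mixture of product densities whose linear factors are fixed, bounded, continuous and positive. Condition \ref{hd3} takes the place of $h\to0$.

A nonincreasing kernel $L$ will be called \emph{doubling} if $r_*=\sup\{r:L(r)>0\}$ is finite and
\[
\limsup_{t\downarrow0}\frac{L(r_*-2t)}{L(r_*-t)}<\infty.
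\]

\begin{theo}\label{th:kernels}
For any $K$ and any nonincreasing $L$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $S_n\tod\mathcal N(0,1)$ for every admissible sequence with $\nu_n\to\infty$.
\item $\Delta_n\asymp\min(1,\nu_n^{-1/2})$ for every admissible sequence.
\item $L$ is doubling.
\end{enumerate}
\end{theo}

Thus, if the classical theorem holds in every dimension, it does so with the classical rate. The uniform, Epanechnikov and biweight kernels are doubling, and so is any truncated von Mises kernel. A doubling kernel satisfies $L(r_*-t)\ge ct^k$ for some $c,k>0$ and small $t$, so it cannot be infinitely differentiable at $r_*$.

The von Mises kernel, which is the usual choice, therefore needs a stronger condition. Let
\[
D_n=\E\left[\frac{W^2}{m_2}\log\frac{W^2}{m_2}\right],\qquad \Lambda_n(s)=n\E[\zeta^s]=n^{1-s/2}\frac{m_s}{m_2^{s/2}}.
\]
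Here $D_n$ is the Kullback--Leibler divergence of the law of the data reweighted by $W^2$ from the original law, and $\Lambda_n(s)$ is the uncentred Lyapunov ratio of order $s$. Let $\beta_n$ be the minimizer of $\Lambda_n$ on $[2,3]$, which is unique by strict log-convexity.

\begin{theo}\label{th:vm}
For the von Mises kernel and every admissible sequence,
\begin{align}
S_n\tod\mathcal N(0,1)\quad\text{if and only if}\quad\frac{\log n-D_n}{\sqrt q}\longrightarrow\infty.\label{eq:crit}
\end{align}
Whether or not this happens,
\begin{align}
\Delta_n\asymp\delta_n\asymp\frac{\Lambda_n(\beta_n)}{1+\sqrt q\,\min(\beta_n-2,\,3-\beta_n)}.\label{eq:rate}
\end{align}
\end{theo}

The quantity $D_n$ corresponds to the second critical point of the random energy model, and the exponential change of measure used in the proof comes from that literature (see \cite{Kabluchko2011}). There, the independent increments of the exponent provide the required local estimates. Here they come from a curvature inequality on the parallels of the sphere (Lemma \ref{lem:zonal}).

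The exponent $\beta_n$ also determines the shape of the error. For $\beta\in[2,3]$, set
\[
G_\beta(y)=-\frac{\Gamma(4-\beta)}{\pi\beta(\beta-1)}\int_0^\infty t^{\beta-1}e^{-t^2/2}\sin\Big(ty+\frac{\pi\beta}2\Big)\,dt.
\]
This is a multiple of a fractional derivative of $\Phi$ of order $\beta$. At one end, $G_3(y)=\frac16(1-y^2)\Phi'(y)$ is the usual skewness correction. At the other, $G_2(y)=\frac12y\Phi'(y)$ describes a loss of variance.

\begin{theo}\label{th:edge}
Consider the von Mises kernel and an admissible sequence with $h\to0$. Whenever $S_n\tod\mathcal N(0,1)$,
\[
\sup_{y\in\R}\big|\Pb(S_n\le y)-\Phi(y)-\delta_nG_{\beta_n}(y)\big|=o(\delta_n).
\]
If also $\eps_n\to0$ and $\beta_n\to\beta\in(2,3)$, then $\delta_n\sim\beta\Lambda_n(\beta_n)\big/\big[(\beta-2)(3-\beta)\sqrt{\pi q}\big]$.
\end{theo}

Corrections of this form are known for summands with a fixed, regularly varying tail \citep{Hoglund1970,Hall1982}. Here the summands are bounded, and the fractional order is produced by the dimension. For smaller bandwidths, everything can be expressed through $N_n=nh^qg(4\pi)^{q/2}f(\bx,z)/R(K)$.

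\begin{coro}\label{cor:explicit}
Consider the von Mises kernel and an admissible sequence. If $\eps_n\sqrt q=\mathcal O(1)$, then $S_n\tod\mathcal N(0,1)$ if and only if
\begin{align}
\frac1{\sqrt q}\Big(\log N_n-\frac q2\log\frac4e\Big)\longrightarrow\infty.\label{eq:explicit}
\end{align}
Suppose further that $q\to\infty$ and $\eps_nq=\mathcal O(1)$, and let $\gamma_n=\log4-(2/q)\log N_n$.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup\gamma_n<2/3$, then $\beta_n=3$ for large $n$ and $\Delta_n\asymp(4/3)^{q/2}N_n^{-1/2}$.
\item If $\gamma_n\to\gamma\in(2/3,1)$, then $\beta_n\to2/\gamma$ and $\Delta_n\asymp q^{-1/2}(\gamma_ne^{1-\gamma_n})^{q/2}$.
\end{enumerate}
\end{coro}

For bounded $q$, condition \eqref{eq:explicit} is just $N_n\to\infty$. In growing dimension it forces $N_n$ to exceed $(4/e)^{q/2}$.

\section{Bias and optimal bandwidth}
\label{sec:band}

To recover the centring in \eqref{eq:source}, the remainder of the bias has to be controlled uniformly in the dimension. The next condition, which implies \ref{hd3}, serves this purpose.

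\begin{enumerate}[label=\textbf{HD\arabic*}.,ref=\textbf{HD\arabic*},start=4]
\item\label{hd4} For some $B=B_n\ge Aq$, $f$ is three times continuously differentiable on the ball of radius $1/(2B)$ about $(\bx,z)$, where its derivative of order $j=1,2,3$ has operator norm at most $B^jf(\bx,z)$. The kernel $K$ is symmetric, $\int|v|^3K(v)H(v)\,dv<\infty$, and $\varrho_n=B\big(b_q(L)^{1/2}h+g\big)\to0$.
\end{enumerate}

\begin{prop}\label{prop:bias}
Let $L$ be doubling or von Mises. Under \ref{hd1}, \ref{hd2} and \ref{hd4}, $\nu_n\sim N_n$ and
\[
\E[\fh]=f(\bx,z)+\mathrm{ABias}+\mathcal O\big(f(\bx,z)\varrho_n^3\big),\qquad \Var[\fh]\sim\frac{f(\bx,z)^2}{N_n}.
\]
\end{prop}

\begin{coro}\label{cor:source}
Assume \ref{hd1}, \ref{hd2}, \ref{hd4} and $N_n\varrho_n^6\to0$. For a doubling kernel, \eqref{eq:source} holds if and only if $N_n\to\infty$. For the von Mises kernel, it holds if and only if \eqref{eq:explicit} does.
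\end{coro}

Optimal bandwidths balance the squared bias and the variance. The last result only requires this balance up to powers of $q$.

\begin{coro}\label{cor:dim}
Assume \ref{hd1}, \ref{hd2} and \ref{hd4}, with $q\to\infty$ and $q\log q=o(\log n)$. Suppose that $\log f(\bx,z)=\mathcal O(q\log q)$, and that $\log B$, $\log(g/h)$ and $\log(N_nh^4)$ are $\mathcal O(\log q)$. Let
\[
c_2=\Big(\frac8{\log4-1}\Big)^{1/2}\approx4.55,\qquad c_3=\Big(\frac8{\log4-2/3}\Big)^{1/2}\approx3.33.
\]
For a doubling kernel, \eqref{eq:source} always holds. For the von Mises kernel, it holds if and only if
\[
\frac{c_2\sqrt{\log n}-q}{(\log n)^{1/4}}\longrightarrow\infty.
\]
For this kernel, if $q/\sqrt{\log n}\to c$, then $\beta_n\to3$ when $c<c_3$, and $\beta_n\to2/(\log4-8/c^2)$ when $c_3<c<c_2$.
\end{coro}

As an example, take a mixture of products of von Mises and normal densities, as in Section 4.2 of \cite{GP2013}. Let the weights, concentrations, normal parameters and $z$ be fixed, let the mean directions be arbitrary, and let $K$ be normal. Then $\omega_qf(\bx,z)\asymp1$, and one can take $A=\mathcal O(1)$ and $B=\mathcal O(q)$. By Corollary 2 of that paper, the bandwidth $h=g$ that minimizes the asymptotic mean integrated squared error satisfies
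\[
N_nh^4=\frac{(q+1)f(\bx,z)}{4\mathcal R},\qquad\mathcal R=\int_{\Omega_q\times\R}\Big(b_q(L)\Psi_\bx(f,\cdot,\cdot)+\frac{\mu_2(K)}2\frac{\partial^2f}{\partial z^2}\Big)^2.
\]
Here $\omega_q\mathcal R=\mathcal O(q^2)$. Since $\Psi_\bx$ integrates to zero over the sphere, the Cauchy--Schwarz inequality gives $\omega_q\mathcal R\ge\frac14\mu_2(K)^2R(f_Z'')$, where $f_Z$ is the density of $Z$. Hence $\log(N_nh^4)=\mathcal O(\log q)$. If $q\to\infty$ and $q\log q=o(\log n)$, equation \eqref{eq:hopt} below then gives $g\to0$ and $\varrho_n\to0$, so Corollary \ref{cor:dim} applies.

\section{Conclusions}
\label{sec:conc}

In fixed dimension the directional kernel affects the limit theorem only through constants. In growing dimension it decides whether the theorem is true. Doubling kernels keep both the classical condition and the classical rate. With the von Mises kernel at the optimal bandwidths, the skewness correction stops describing the error at $q\approx3.33\sqrt{\log n}$, and \eqref{eq:source} fails from $q\approx4.55\sqrt{\log n}$ onwards.

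Three cases are not settled here: kernels that are not monotone, the exact threshold for non-doubling kernels other than von Mises, and bandwidths too large for \ref{hd3}.

\appendix

\section{Some technical lemmas}
\label{app:lemmas}

In the appendices $d=q/2$, and $c,C$ are positive constants, independent of $n$, whose values may change. A limit or an order relation holds as soon as every subsequence has a further subsequence along which it holds. It is therefore enough to treat bounded $q$ and $q\to\infty$ separately, and subsequences may be extracted freely.

Let $Q_s$ be the probability with density $W^s/m_s$ with respect to $\Pb$, let $\E_s$ be its expectation, and let $J=\log\zeta$. Then
\begin{align}
\delta_n=\E_2[\min(1,\zeta)],\qquad(\log\Lambda_n)'(s)=\E_s[J],\qquad2\E_2[J]=D_n-\log n.\label{eq:ident}
\end{align}
Put $\kappa(w)=\min(w^2,|w|^3)$ and $e_2(y)=e^{iy}-1-iy+y^2/2$. Define the probability $\Pi_n(dw)=n\kappa(w)\Pb(\zeta\in dw)/\delta_n$ on the compact space $[0,\infty]$. The function $e_2(tw)/\kappa(w)$ extends continuously to $(t,w)\in\R\times[0,\infty]$, with values $(it)^3/6$ at $w=0$ and $t^2/2$ at $w=\infty$.

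\begin{lem}\label{lem:cf}
In the setting of Proposition \ref{prop:gen}, suppose that $\delta_n\to0$ and that $\Pi_n\to\Pi$ weakly. Then, for every $t$,
\[
F_n(t)=\frac{\E[e^{itS_n}]-e^{-t^2/2}}{\delta_n}\longrightarrow\Upsilon(t)e^{-t^2/2},\qquad\Upsilon(t)=\int\frac{e_2(tw)}{\kappa(w)}\,\Pi(dw),
\]
and $|F_n(t)|\le C(t^2+t^4)$. Suppose in addition that
\begin{align}
\liminf_{n\to\infty}Q_2(\zeta\le a\delta_n)>0\quad\text{for every }a>0.\label{eq:small}
\end{align}
Then for every $M>0$ there is $c_M>0$ such that $|F_n(t)|\le C(t^2+t^4)e^{-c_Mt^2}$ for $|t|\le M/\delta_n$ and large $n$.
\end{lem}

Let the columns of $\bB$ complete $\bx$ to an orthonormal basis of $\R^{q+1}$. The logarithm of the average of $f(\cdot,z)/f(\bx,z)$ over the parallel at angle $\theta$ from $\bx$ is
\[
\chi(\theta)=\log\bigg(\frac1{\omega_{q-1}}\int_{\Omega_{q-1}}\frac{f(\bx\cos\theta+\bB\bxi\sin\theta,z)}{f(\bx,z)}\,\omega_{q-1}(d\bxi)\bigg).
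\]
Condition \ref{hd1} gives $|\chi(\theta)|\le Aq|\theta|$. For $0<u<2h^{-2}$, define $\theta(u)\in(0,\pi)$ by $\cos\theta(u)=1-h^2u$, so that $h\sqrt{2u}\le\theta(u)\le\pi h\sqrt{u/2}$. In polar coordinates about $\bx$, the image of $f(\by,z)\,\omega_q(d\by)$ under $\by\mapsto(1-\bx^T\by)/h^2$ is seen to have density
\begin{align}
p(u)=f(\bx,z)(2\pi)^dh^q\,\frac{u^{d-1}}{\Gamma(d)}\,e^{T(u)},\qquad T(u)=(d-1)\log\Big(1-\frac{h^2u}2\Big)+\chi(\theta(u)).\label{eq:p}
\end{align}
Set $T(u)=-\infty$ for $u\ge2h^{-2}$.

\begin{lem}\label{lem:zonal}
Assume \ref{hd1} and $q\ge4$, and let $\alpha=A^2dh^2$. There is an absolute constant $C$ such that $T(u)\le C\alpha u$ for all $u>0$, and
\[
|T'(u)|\le C\alpha,\qquad|T''(u)|\le C\alpha/u\qquad\text{whenever }A^2h^2u\le1/320.
\]
\end{lem}

Let $U=(1-\bx^T\bX)/h^2$, $V=(z-Z)/g$ and $\mathcal M(s)=\int_0^\infty L^s(u)p(u)\,du$.

\begin{lem}\label{lem:mom}
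Under \ref{hd1} and \ref{hd2}, $(U,V)$ has density $g\,p(u)\rho(u,v)$, where $\rho(u,v)\le H(v)$ and $\sup_u|\rho(u,v)-1|\to0$ for each $v$. Moreover, $m_s\sim g\mathcal M(s)\int K^s$ uniformly in $s\in[1,3]$, and $m_1^2/m_2\to0$.

If also \ref{hd3} holds, $q$ is bounded and $L$ is doubling or von Mises, then $m_s\asymp h^qgf(\bx,z)$ uniformly in $s\in[1,3]$. If, further, $L$ is von Mises and $h\to0$, then $\liminf Q_2(W\le a)>0$ for every $a>0$.
\end{lem}

\begin{lem}\label{lem:local}
Consider the von Mises kernel and an admissible sequence with $q\to\infty$. Uniformly in $s\in[2,3]$,
\begin{align}
\log(nm_s)=\log N_n-d\log(2s)+\mathcal O(1+\eps_nd),\qquad\E_s[\log W]=-\frac ds+\mathcal O(\sqrt d+\eps_nd).\label{eq:mom}
\end{align}
Let $s_n\in[2,3]$ converge to $s_\infty$. Every subsequence has a further one along which the density of $(J-\E_{s_n}[J])/\sqrt d$ under $Q_{s_n}$ converges uniformly to a bounded, continuous and strictly positive density $\varphi$. If $\eps_n\to0$, then $\varphi$ is the $\mathcal N(0,s_\infty^{-2})$ density.
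\end{lem}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Note that $\zeta=\nu_n^{-1/2}Wm_1/m_2$. The upper bound in \eqref{eq:sandwich} is $\delta_n\le\min(1,\E_2[\zeta])$. The lower bound follows from $Q_2\big(W\le m_2/(2m_1)\big)\le1/2$. As $\nu_n\le n$, it gives
\begin{align}
\delta_n\ge1/(4\sqrt n).\label{eq:floor}
\end{align}
Let $\eta=m_1/\sqrt{m_2}$, so that $\eta\to0$ and $\E[\zeta]=\eta/\sqrt n$. The statistic $S_n$ is a sum of $n$ independent copies of $\tilde\zeta=(\zeta-\E[\zeta])/\sqrt{1-\eta^2}$. The truncated form of the Berry--Esseen inequality \citep{Feller1968,ChenShao2001} states that $\Delta_n\le Cn\E[\kappa(\tilde\zeta)]$, with $C$ absolute. For large $n$, $|\tilde\zeta|\le2\max(\zeta,n^{-1/2})$, so \eqref{eq:floor} yields $\Delta_n\le C\delta_n$.

For the converse, pass to a subsequence along which $\delta_n$ and $\Pi_n$ converge. If $\Delta_n\to0$, the Lindeberg--Feller theorem gives $Q_2(\zeta>a)\to0$ for all $a>0$, and so $\delta_n\to0$. This settles the case $\lim\delta_n>0$.

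If $\delta_n\to0$, Lemma \ref{lem:cf} applies. Its function $\Upsilon$ is continuous and not identically zero. Indeed, its real part is positive for $t\ne0$ unless $\Pi$ is the point mass at $0$, in which case $\Upsilon(t)=(it)^3/6$. Choose a smooth compactly supported $k$ with $\int k(t)\Upsilon(t)e^{-t^2/2}\,dt\ne0$, and put $\check k(y)=\int e^{ity}k(t)\,dt$. Integration by parts gives
\[
\delta_n\Big|\int k(t)F_n(t)\,dt\Big|=\Big|\E[\check k(S_n)]-\int\check k\,d\Phi\Big|\le\Delta_n\int|\check k'|.
\]
The integral on the left has a nonzero limit by dominated convergence, so $\Delta_n\ge c\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kernels}]
By Lemma \ref{lem:mom}, Proposition \ref{prop:gen} applies to all admissible sequences. Clearly (b) implies (a).

\emph{(c) implies (b).} By \eqref{eq:sandwich}, it suffices to show that $m_1m_3\asymp m_2^2$. For $q<8$ this is contained in Lemma \ref{lem:mom}, so let $d\ge4$. Replacing $L(r)$ by $L(r_*r)$ and $h^2$ by $r_*h^2$ changes neither $W$ nor $\eps_n$, so assume $r_*=1$.

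By log-convexity of moments, $b_q(L)\ge b_1(L)$, and hence $A^2h^2\le\eps_0/b_1(L)$. For small $\eps_0$, Lemma \ref{lem:zonal} gives $|T'|\le d/4$ on $(0,1]$. Then $(\log p)'=(d-1)/u+T'$ is at least $d/2$ on $(0,1]$ and at most $3d$ on $[1/2,1]$. Therefore
\[
p(1-t)\le p(1)e^{-dt/2}\quad(0\le t<1),\qquad p(1-t)\ge p(1)e^{-3dt}\quad(0\le t\le1/2).
\]
Since $L$ is bounded, monotone and positive on $[0,1)$, the inequality $L(1-2t)\le CL(1-t)$ holds for all $t\in(0,1/2]$. Iterating it gives $L(1-t)\le C(1+dt)^kL(1-1/d)$ on $(0,1]$, for a fixed $k$. This bounds $\mathcal M(s)$ from above. Restricting the integral to $t\in[1/d,2/d]$ bounds it from below, and so
\[
\mathcal M(s)\asymp d^{-1}p(1)L^s(1-1/d),\qquad s=1,2,3.
\]
Lemma \ref{lem:mom} now gives $m_1m_3\asymp m_2^2$.

\emph{(a) implies (c).} Let $I_q(s)=\frac q2\int_0^\infty L^s(u)u^{q/2-1}\,du$ and $w_q=I_q(2)/(2I_q(1))$. Let $P_q$ be the probability on $(0,\infty)$ with density proportional to $L^2(u)u^{q/2-1}$. The first step is to show that
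\begin{align}
\lim_{M\to\infty}\sup_{q\ge1}P_q(L>Mw_q)=0.\label{eq:tight}
\end{align}
Otherwise there are $c>0$, numbers $25\le M_j\to\infty$ and dimensions $q_j$ with $P_{q_j}(L>M_jw_{q_j})\ge c$. Fix $j$ and put $q=q_j$. Take $\bX$ uniform, $Z$ independent standard normal, $z=0$ and $h=g=(a_j/n)^{1/(q+1)}$. One can then use $A=1$ and $H=1$.

For fixed $q$, $\int L\big((1-\bx^T\by)/h^2\big)\,\omega_q(d\by)\sim\lambda_q(L)h^q$ as $h\to0$ \citep[Lemma 1]{GP2013}. The same holds for the kernels $L^2$ and $L^2\mathbf 1\{L>M_jw_q\}$. Hence $m_2/m_1\to2w_qR(K)$, and $a_j$ can be chosen so that $\nu_n\to M_j$. Moreover, the event
\[
\{L(U)>M_jw_q,\ K(V)\ge R(K)/2\}
\]
has limiting $Q_2$-probability at least $c/2$, because $\int K^2\mathbf 1\{K<R(K)/2\}\le R(K)/2$. On this event $\zeta=\nu_n^{-1/2}Wm_1/m_2\ge\sqrt{M_j}/5\ge1$ for large $n$.

There are thus increasing integers $n_j$ such that, in the $j$-th model and for $n\ge n_j$, one has $\delta_n\ge c/3$, $\nu_n\ge M_j/2$ and $g+\eps_n\le1/j$. Using the $j$-th model for $n_j\le n<n_{j+1}$ produces an admissible sequence with $\nu_n\to\infty$ and $\Delta_n\asymp1$. This contradicts (a) and proves \eqref{eq:tight}.

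The second step compares the dimensions $q$ and $2q$. Since $P_q(L\le w_q)\le1/2$, \eqref{eq:tight} provides an $M\ge1$ with $P_q(w_q<L\le Mw_q)\ge1/4$ for all $q$. Put $r_q=\sup\{u:L(u)>w_q\}\in(0,\infty)$ and $C_0=4M^2$. Then $I_q(2)\le C_0w_q^2r_q^{q/2}$. By the definition of $w_q$ and the monotonicity of $L$,
\begin{align}
L^s(u)u^{q/2}\le I_q(s)\le C_0w_q^sr_q^{q/2},\qquad u>0,\quad s=1,2.\label{eq:max}
\end{align}
Letting $u\uparrow r_{q'}$ gives $w_{q'}^sr_{q'}^{q/2}\le C_0w_q^sr_q^{q/2}$ for all $q,q'$. Set $a=w_{2q}/w_q$ and $b=(r_{2q}/r_q)^{q/2}$. The choice $q'=2q$ gives $ab\le C_0$ and $a^2b\le C_0$. Exchanging the two dimensions, with $s=2$, gives $(ab)^2\ge1/C_0$. So $ab\asymp1$ and $a\le C$. In addition,
\[
P_{2q}(L>w_q)\ge\frac{w_q^2r_q^q}{I_{2q}(2)}\ge\frac1{C_0(ab)^2}\ge C_0^{-3},
\]
and \eqref{eq:tight} forces $w_q\le Cw_{2q}$. Therefore $a\asymp1$ and $b\asymp1$, that is, $|\log(r_{2q}/r_q)|\le C/q$.

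Finally, let $q$ run through the powers of two. By the last bound, there are $r_*\in(0,\infty)$ and $C_1$ with $|r_q-r_*|\le C_1/q$. For $u>r_*$, \eqref{eq:max} gives $L(u)\le C_0L(0)(r_q/u)^{q/2}\to0$. For $u<r_*$, $L(u)>w_q>0$ when $q$ is large. So $r_*$ is the endpoint of the support. Given a small $t>0$, take the least power of two $q$ with $C_1/q<t$. Then $q\le2C_1/t$ and $|r_q-r_*|<t$, so \eqref{eq:max} yields
\[
L(r_*-2t)\le C_0w_q\Big(\frac{r_*+t}{r_*-2t}\Big)^{q/2}\le Cw_q\le CL(r_*-t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vm}]
Proposition \ref{prop:gen} gives $\Delta_n\asymp\delta_n$.

Let $q$ be bounded. By Lemma \ref{lem:mom}, $nm_s\asymp N_n\asymp\nu_n$ uniformly in $s\in[1,3]$, so $\Lambda_n(s)\asymp N_n^{1-s/2}$. Both $\delta_n$ and the right side of \eqref{eq:rate} then have order $\min(1,N_n^{-1/2})$. By convexity of $\log m_s$, its derivative $\E_2[\log W]$ at $s=2$ lies between $\log(m_2/m_1)$ and $\log(m_3/m_2)$, and so is bounded. Hence
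\begin{align}
\log n-D_n=\log(nm_2)-2\E_2[\log W]=\log N_n+\mathcal O(1),\label{eq:Dbounded}
\end{align}
which proves \eqref{eq:crit}.

Now let $q\to\infty$. By \eqref{eq:ident}, $\delta_n\to0$ exactly when $J\to-\infty$ in $Q_2$-probability. By Lemma \ref{lem:local}, the laws of $(J-\E_2[J])/\sqrt d$ are tight and their limit points have full support. So this happens exactly when $\E_2[J]/\sqrt d\to-\infty$, which is \eqref{eq:crit}.

For the rate, a change of measure gives
\begin{align}
\delta_n=\Lambda_n(\beta_n)\,\E_{\beta_n}[\psi_n(J)],\qquad\psi_n(y)=\min\big(e^{(2-\beta_n)y},e^{(3-\beta_n)y}\big).\label{eq:tilt}
\end{align}
Let $b=\min(\beta_n-2,3-\beta_n)$. If $b>0$, then $\E_{\beta_n}[J]=0$ by \eqref{eq:ident}. By Lemma \ref{lem:local}, the density of $J$ under $Q_{\beta_n}$ is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[-\sqrt d,\sqrt d]$. Since $\psi_n(y)\le e^{-b|y|}$, with equality on one half-line,
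\begin{align}
\E_{\beta_n}[\psi_n(J)]\asymp(1+b\sqrt d)^{-1}.\label{eq:psi}
\end{align}
If $\beta_n=2$, then $\E_2[J]\ge0$. So $\{J\ge0\}$ has $Q_2$-probability at least $c$, and $\psi_n(J)=1$ on it. If $\beta_n=3$, the same applies to $\{J\le0\}$ under $Q_3$. Thus \eqref{eq:psi} holds in every case, and \eqref{eq:rate} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:edge}]
Here $\delta_n\to0$. Since $\beta\mapsto G_\beta$ is continuous in the supremum norm, it may be assumed that $\beta_n\to\beta$. Let $\Pi^{(2)}$ and $\Pi^{(3)}$ be the point masses at $\infty$ and $0$, respectively. For $2<\beta<3$, let
\[
\Pi^{(\beta)}(dw)=(\beta-2)(3-\beta)\kappa(w)w^{-\beta-1}\,dw.
\]
It will first be shown that $\Pi_n\to\Pi^{(\beta)}$ and that \eqref{eq:small} holds.

If $q$ is bounded, then $N_n\to\infty$, and $\Lambda_n(s)\asymp N_n^{1-s/2}$ forces $\beta=3$. Also $\zeta\le CN_n^{-1/2}$, so $\Pi_n\to\Pi^{(3)}$. Since $\delta_n\sqrt{nm_2}\asymp1$, \eqref{eq:small} is the last assertion of Lemma \ref{lem:mom}.

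Let $q\to\infty$, and let $k_n$ be the density of $J$ under $Q_{\beta_n}$. Under $\Pi_n$, the variable $\log w$ has density $\psi_nk_n/\E_{\beta_n}[\psi_n(J)]$. If $2<\beta<3$, then eventually $\E_{\beta_n}[J]=0$. Along a subsequence, Lemma \ref{lem:local} gives $\sqrt d\,k_n(y)\to\varphi(0)>0$ boundedly. By dominated convergence, $\Pi_n\to\Pi^{(\beta)}$ and
\[
\sqrt d\,\E_{\beta_n}[\psi_n(J)]\longrightarrow\frac{\varphi(0)}{(\beta-2)(3-\beta)}.
\]
If $\eps_n\to0$, then $\varphi(0)=\beta/\sqrt{2\pi}$, and \eqref{eq:tilt} gives the last claim of the theorem. If $\beta=2$, the bound $k_n\le C/\sqrt d$ and \eqref{eq:psi} show that, for each $M<\infty$,
\[
\Pi_n([0,M])\le C_M\big(d^{-1/2}+\beta_n-2\big)\longrightarrow0.
\]
Likewise, if $\beta=3$, then $\Pi_n([1/M,\infty])\le C_M(d^{-1/2}+3-\beta_n)\to0$.

To check \eqref{eq:small}, put $j_n=\E_2[J]$, so that $j_n/\sqrt d\to-\infty$. By Lemma \ref{lem:local}, both $Q_2(J\ge j_n+\sqrt d)$ and $Q_2(J\le j_n)$ are bounded away from zero. The first fact gives $\delta_n\ge ce^{j_n+\sqrt d}$, so $e^{j_n}=o(\delta_n)$. The second then gives \eqref{eq:small}.

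For $2<\beta<3$, integration by parts gives $\int_0^\infty e_2(tw)w^{-\beta-1}\,dw=\Gamma(-\beta)(-it)^\beta$, with the principal branch. So the function in Lemma \ref{lem:cf} is
\[
\Upsilon(t)=-\frac{\Gamma(4-\beta)}{\beta(\beta-1)}(-it)^\beta,
\]
and this formula is also correct for $\beta=2,3$. By its definition, $G_\beta(y)=(2\pi)^{-1}\int e^{-ity}(-it)^{-1}\Upsilon(t)e^{-t^2/2}\,dt$. Thus $G_\beta$ vanishes at $\pm\infty$, and $G_\beta'$ is the inverse Fourier transform of $\Upsilon(t)e^{-t^2/2}$. The latter has two integrable derivatives, so $|G'_\beta(y)|\le C/(1+y^2)$.

Esseen's smoothing inequality \citep[Section XVI.3]{Feller1971}, with cut-off $M/\delta_n$, now yields
\[
\delta_n^{-1}\sup_y\big|\Pb(S_n\le y)-\Phi(y)-\delta_nG_\beta(y)\big|\le\frac1\pi\int_{|t|\le M/\delta_n}\big|F_n(t)-\Upsilon(t)e^{-t^2/2}\big|\frac{dt}{|t|}+\frac CM.
\]
The integral tends to zero by Lemma \ref{lem:cf} and dominated convergence, and $M$ is arbitrary.
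\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
By \eqref{eq:mom}, or by \eqref{eq:Dbounded} for bounded $q$,
\[
\log n-D_n=\log N_n-d\log(4/e)+\mathcal O(\sqrt d+\eps_nd).
\]
This turns \eqref{eq:crit} into \eqref{eq:explicit}. Under the further assumptions, \eqref{eq:mom} gives, uniformly on $[2,3]$,
\[
\log\Lambda_n(s)=d\Big[\Big(\frac s2-1\Big)\gamma_n-\log\frac s2\Big]+\mathcal O(1),\qquad(\log\Lambda_n)'(s)=d\Big(\frac{\gamma_n}2-\frac1s\Big)+\mathcal O(\sqrt d).
\]
The second relation locates $\beta_n$. In case (i), the first gives $\Lambda_n(3)\asymp(4/3)^dN_n^{-1/2}$. In case (ii), the minimum of the bracket is $1-\gamma_n+\log\gamma_n$. Both rates follow from \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Write $b_q=b_q(L)$ and $f_0=f(\bx,z)$. For $s=1,2$, let $U_s$ have density proportional to $L^s(u)u^{d-1}$. Then $\E[U_1]=b_q$. Also $\E[\exp\sqrt{U_s/b_q}]\le C$, since either $sU_s$ is gamma with shape $d=b_q$, or $U_s\le r_*$ and $b_q\ge b_1$.

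Let $\pi_h(u)=(1-h^2u/2)^{d-1}\mathbf 1\{u<2h^{-2}\}$. The bound $|\pi_h(u)-1|\le Cqh^2u$ holds except when $q=1$ and $h^{-2}\le u<2h^{-2}$. The contribution of that interval to $\E[|\pi_h(U_s)-1|^{3/2}]$ is exponentially small in $h^{-2}$. Hence
\[
\E\big[|\pi_h(U_s)-1|^{3/2}\big]^{2/3}\le Cqb_qh^2\le C\varrho_n^2.
\]
Furthermore, $|\chi(\theta(u))|\le B\theta(u)\le C\varrho_n\sqrt{u/b_q}$. H\"older's inequality and \eqref{eq:p} give
\[
c_{h,q}(L)^{-1}=\lambda_q(L)h^q\big(1+\mathcal O(\varrho_n^2)\big),\qquad\mathcal M(s)\sim f_0\lambda_q(L^s)h^q.
\]
With Lemma \ref{lem:mom}, these prove the claims about $\nu_n$ and the variance.

Let $\mathbf Y$ have density $c_{h,q}(L)L((1-\bx^T\by)/h^2)$, let $\theta$ be its angle with $\bx$, and let $V_0$ be independent with density $K$. Then $\E[\fh]=\E[f(\mathbf Y,z-gV_0)]$. Since $\sin^2\theta(u)=2h^2u-h^4u^2$, the same estimates give
\[
\E[\sin^2\theta]=2b_qh^2\big(1+\mathcal O(\varrho_n^2)\big),\qquad\E[e^{B\theta}]\le C,\qquad\E[(B\theta)^3e^{B\theta}]\le C\varrho_n^3.
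\]
If $P$ is the second order Taylor polynomial of $f$ at $(\bx,z)$, then
\[
|(f-P)(\mathbf Y,z-gV_0)|\le Cf_0B^3(\theta+g|V_0|)^3e^{B\theta}H(V_0).
\]
This is Taylor's theorem when $B(\theta+g|V_0|)<1/2$. Otherwise $f$ and $P$ are bounded separately, using \ref{hd1} and \ref{hd2} for $f$. The right side has mean $\mathcal O(f_0\varrho_n^3)$.

The radial derivatives of $f$ vanish, $V_0$ is symmetric and $\mathbf Y$ is uniform on each parallel. Therefore
\[
\E[P(\mathbf Y,z-gV_0)]=f_0+\frac12\E[\sin^2\theta]\,\Psi_\bx(f,\bx,z)+\frac12\mu_2(K)\frac{\partial^2f(\bx,z)}{\partial z^2}g^2.
\]
As $|\Psi_\bx(f,\bx,z)|\le B^2f_0$, this equals $f_0+\mathrm{ABias}+\mathcal O(f_0\varrho_n^4)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
By Proposition \ref{prop:bias}, the left side of \eqref{eq:source} is $(1+o(1))S_n+o(1)$, with deterministic error terms. Since $\nu_n\sim N_n$ and $\eps_nq^2\le\varrho_n^2\to0$, Theorem \ref{th:kernels} and Corollary \ref{cor:explicit} apply.
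\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dim}]
For both kinds of kernel, $\log(\lambda_q(L)/d_q(L))=\mathcal O(q\log q)$. So $\log N_n$ equals both $\log n+(q+1)\log h+\mathcal O(q\log q)$ and $-4\log h+\mathcal O(\log q)$. It follows that
\begin{align}
h=n^{-1/(q+5)}q^{\mathcal O(1)},\qquad N_n=n^{4/(q+5)}q^{\mathcal O(1)},\qquad\varrho_n=hq^{\mathcal O(1)}.\label{eq:hopt}
\end{align}
Because $q\log q=o(\log n)$, $h$ decays faster than any power of $q$. Hence $N_n\to\infty$ and $N_n\varrho_n^6=h^2q^{\mathcal O(1)}\to0$, and Corollary \ref{cor:source} applies.

With $q_*=c_2\sqrt{\log n}$, condition \eqref{eq:explicit} becomes $(q_*^2/(q+5)-q)/\sqrt q\to\infty$, that is, $(q_*^2-q^2)/q^{3/2}\to\infty$. Considering separately $q\le q_*/2$, $q_*/2<q\le q_*$ and $q>q_*$ shows that this is equivalent to $(q_*-q)/\sqrt{q_*}\to\infty$. Lastly, $\gamma_n=\log4-8\log n/(q(q+5))+o(1)$, and Corollary \ref{cor:explicit} gives the limit of $\beta_n$.
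\end{proof}

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:cf}]
Let $\eta$ and $\tilde\zeta$ be as in the proof of Proposition \ref{prop:gen}, from which only \eqref{eq:floor} is used. Put $\phi(t)=\E[e^{it\tilde\zeta}]$, $\phi_0(t)=e^{-t^2/(2n)}$ and $t'=t/\sqrt{1-\eta^2}$. Since $|e_2'(y)|\le y^2/2$ and $\E[\zeta]=\eta/\sqrt n$,
\[
n\big(\phi(t)-\phi_0(t)\big)=n\E[e_2(t\tilde\zeta)]+\mathcal O\Big(\frac{t^4}n\Big)=\delta_n\int\frac{e_2(t'w)}{\kappa(w)}\,\Pi_n(dw)+\mathcal O\Big(\frac{\eta|t|^3}{\sqrt n}+\frac{t^4}n\Big).
\]
By \eqref{eq:floor} and $|e_2|\le\kappa$, this is $\delta_n(\Upsilon(t)+o(1))$ for fixed $t$, and its modulus is at most $C\delta_n(t^2+t^4)$ for all $t$. The first two claims follow from
\begin{align}
\phi^n-\phi_0^n=(\phi-\phi_0)\sum_{k=0}^{n-1}\phi^k\phi_0^{n-1-k},\label{eq:tele}
\end{align}
because the sum has modulus at most $n$ and, for fixed $t$, is equivalent to $ne^{-t^2/2}$.

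For the last claim, let $\mathcal A=\{\zeta\le\delta_n/(2M)\}$. Markov's inequality and \eqref{eq:floor} give $\Pb(\mathcal A)\ge1-8M\eta\to1$. Let $\zeta'$ be an independent copy of $\zeta$, with corresponding event $\mathcal A'$. For $|t|\le M/\delta_n$ and large $n$, $|t'(\zeta-\zeta')|\le1$ on $\mathcal A\cap\mathcal A'$. Therefore
\[
1-|\phi(t)|^2=\E\big[1-\cos\big(t'(\zeta-\zeta')\big)\big]\ge\frac{t^2}3\E\big[(\zeta-\zeta')^2\mathbf 1_{\mathcal A\cap\mathcal A'}\big]\ge\frac{2t^2}{3n}\big(\Pb(\mathcal A)Q_2(\mathcal A)-\eta^2\big).
\]
By \eqref{eq:small}, the last factor is eventually bounded below by a positive constant depending on $M$. Each term of the sum in \eqref{eq:tele} then has modulus at most $e^{-c_Mt^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:zonal}]
Let $\by=\bx\cos\theta+\bB\bxi\sin\theta$ and $F(\theta,\bxi)=\ell(\by)$, with $|\theta|\le1/(8A)$. Differentiating twice,
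\[
\chi''(\theta)=\E^\theta[\partial_\theta^2F]+\Var^\theta[\partial_\theta F],
\]
where the moments refer to the probability on $\Omega_{q-1}$ with density proportional to $e^{F(\theta,\cdot)}$. Since $\partial_\theta^2\by=-\by$ and $\by^T\bnab\ell(\by)=0$, \ref{hd1} gives $|\partial_\theta^2F|\le A^2q$.

The variance is bounded by the Bakry--\'Emery criterion \citep[Proposition 4.8.1]{BGL2014}. It states that, on a compact connected manifold with $\mathrm{Ric}-\mathrm{Hess}\,F\ge r>0$, the probability proportional to $e^F$ satisfies $\Var[\psi]\le r^{-1}\E[\|\bnab\psi\|^2]$ for every continuously differentiable $\psi$. Along a unit speed great circle $\bxi(t)$ of $\Omega_{q-1}$, the vectors $\partial_t\by$ and $\partial_t^2\by$ have norm $|\sin\theta|$, and $\partial_t\partial_\theta\by$ has norm at most one. Hence
\[
|\partial_t^2F|\le A^2q\theta^2+Aq|\theta|\le q/4,\qquad|\partial_t\partial_\theta F|\le A^2q|\theta|+Aq\le9Aq/8.
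\]
The Ricci curvature of $\Omega_{q-1}$ is $q-2\ge q/2$. So the criterion holds with $r=q/4$, and $\Var^\theta[\partial_\theta F]\le6A^2q$. As $\chi$ is even,
\[
|\chi''(\theta)|\le7A^2q,\qquad|\chi'(\theta)|\le7A^2q|\theta|.
\]

If $A^2h^2u\le1/320$, then $\theta=\theta(u)\le1/(8A)$. In this range $\theta'=h^2/\sin\theta\le Ch^2/\theta$, $|\theta''|\le Ch^4/\theta^3$ and $\theta^2\ge2h^2u$. The chain rule bounds the first two derivatives of $\chi(\theta(u))$ by $C\alpha$ and $C\alpha/u$. Those of the logarithmic term of $T$ are bounded by $Cdh^2\le C\alpha$ and $Cdh^4\le C\alpha/u$. Since $T(0)=0$, also $|T(u)|\le C\alpha u$ in this range. Outside it, $T(u)\le Aq\theta(u)\le Cd(A^2h^2u)^{1/2}\le C\alpha u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The factor $\rho(u,v)$ is the average of $f(\by,z-gv)/f(\by,z)$ over a parallel, with weights proportional to $f(\by,z)$. Its stated properties are thus inherited from \ref{hd2}. By dominated convergence, $\sup_u\int K(v)|\rho(u,v)-1|\,dv\to0$. Since $K$ is bounded, this gives the equivalent for $m_s$.

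Let $f_Z(t)=\int f(\by,t)\,\omega_q(d\by)$. The Cauchy--Schwarz inequality gives $\mathcal M(1)^2\le\mathcal M(2)f_Z(z)$, so $m_1^2/m_2\le Cgf_Z(z)$. By \ref{hd2} and Fatou's lemma,
\[
\frac1{gf_Z(z)}=\int_\R\frac{f_Z(z-gv)}{f_Z(z)}\,dv\longrightarrow\infty.
\]

For bounded $q$, \ref{hd3} gives $h\le Ah\le C$ and hence $|\chi(\theta)|\le C\theta/h$. In
\[
\mathcal M(s)=\omega_{q-1}f(\bx,z)\int_0^\pi L^s\Big(\frac{1-\cos\theta}{h^2}\Big)e^{\chi(\theta)}\sin^{q-1}\theta\,d\theta
\]
substitute $\theta=ht$. The argument of $L$ lies between $2t^2/\pi^2$ and $t^2/2$. Both kinds of kernel satisfy $L(r)\le Ce^{-r}$ and are bounded below near zero, so the integral has order $h^q$. For the von Mises kernel with $h\to0$, every fixed interval $t\in[t_0,t_0+1]$ also contributes order $h^q$. On it $W\le Ce^{-2t_0^2/\pi^2}$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
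For this kernel $\alpha=\eps_n$ in Lemma \ref{lem:zonal}. Take $\eps_0$ so small that the derivative bounds of that lemma hold on $(0,10d]$, with $|T'|\le1/8$ and $|T''|\le d/(4u^2)$ there, and that $T(u)\le u/8$ for all $u$. Let $d$ be large and $s\in[2,3]$.

By \eqref{eq:p}, $\mathcal M(s)=f(\bx,z)(2\pi h^2/s)^d\,\E[e^{T(\mathcal G/s)}]$, where $\mathcal G$ is gamma with shape $d$. The expectation is at most $(1-C\eps_n/s)^{-d}$. It is at least $\frac12e^{-C\eps_nd}$, because $\Pb(\mathcal G\le2d)\ge1/2$. With Lemma \ref{lem:mom}, this proves the first part of \eqref{eq:mom}.

Let $p_s(u)=e^{-su}p(u)/\mathcal M(s)$. On $(0,10d]$,
\[
(\log p_s)'(u)=\frac{d-1}u-s+T'(u),\qquad-\frac{2d}{u^2}\le(\log p_s)''(u)\le-\frac d{2u^2}.
\]
So $p_s$ has a single critical point $u_s$ there. It satisfies $d/4\le u_s\le d$ and $u_s=d/s+\mathcal O(1+\eps_nd)$. For $u\ge10d$,
\[
\log\frac{p_s(u)}{p_s(u_s)}\le d\log\frac{4u}d+\frac u4-2u+3d\le-u.
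\]
Consequently $l_n(t)=\log\big(p_s(u_s+\sqrt d\,t)/p_s(u_s)\big)$ satisfies $l_n(0)=l_n'(0)=0$ and $l_n(t)\le C-|t|$ on $\R$. On each bounded interval, $|l_n''|\le C$ for large $n$. These bounds are uniform in $s$.

Take $s=s_n$. By the Arzel\`a--Ascoli theorem, $l_n$ converges locally uniformly along a subsequence. By the exponential bound, $\sqrt d\,p_s(u_s+\sqrt d\,t)$ then converges uniformly on $\R$ to a bounded, uniformly continuous and positive density $\varphi_0$. If $\eps_n\to0$, then $l_n''\to-s_\infty^2$ locally uniformly, so $\varphi_0$ is the $\mathcal N(0,s_\infty^{-2})$ density.

Under $Q_s$, the variable $\Xi=(-\log W-u_s)/\sqrt d=(U-\log K(V)-u_s)/\sqrt d$ has density
\[
\frac{g\mathcal M(s)}{m_s}\int_{\{K>0\}}K^s(v)\,\sqrt d\,p_s(u)\rho(u,v)\,dv,\qquad u=u_s+\sqrt d\,t+\log K(v).
\]
For each $v$, $\sqrt d\,p_s(u)\rho(u,v)\to\varphi_0(t)$ uniformly in $t$, and the integrand is at most $CK(v)H(v)$. By Lemma \ref{lem:mom} and dominated convergence, this density converges uniformly to $\varphi_0$.

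Finally, under $Q_s$ the density of $(U,V)$ is at most $Cp_s(u)K^s(v)H(v)$, and $K^s\log^2K\le CK$. Hence $\E_s[\Xi^2]\le C$ uniformly in $s$, which gives the second part of \eqref{eq:mom}. It also shows that $\E_{s_n}[\Xi]$ converges to the mean $\bar t$ of $\varphi_0$. Since $(J-\E_s[J])/\sqrt d=\E_s[\Xi]-\Xi$, the lemma holds with $\varphi(t)=\varphi_0(\bar t-t)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bae and Polonik(2026)]{Bae2026}
Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

\bibitem[Bai et~al.(1988)]{Bai1988}
Bai, Z.~D., Rao, C.~R., and Zhao, L.~C. (1988). Kernel estimators of density function of directional data. \emph{J. Multivariate Anal.}, 27:24--39.

\bibitem[Bakry et~al.(2014)]{BGL2014}
Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Ben~Arous et~al.(2005)]{BenArous2005}
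Ben~Arous, G., Bogachev, L.~V., and Molchanov, S.~A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, 132:579--612.

\bibitem[Biroli and M\'ezard(2024)]{Biroli2024}
Biroli, G. and M\'ezard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

\bibitem[Bovier et~al.(2002)]{Bovier2002}
Bovier, A., Kurkova, I., and L\"owe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. \emph{Ann. Probab.}, 30:605--651.

\bibitem[Chen and Shao(2001)]{ChenShao2001}
Chen, L.~H.~Y. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields}, 120:236--254.

\bibitem[Feller(1968)]{Feller1968}
Feller, W. (1968). On the Berry--Esseen theorem. \emph{Z. Wahrsch. Verw. Gebiete}, 10:261--268.

\bibitem[Feller(1971)]{Feller1971}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley.

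\bibitem[Garc\'ia-Portugu\'es et~al.(2013)]{GP2013}
Garc\'ia-Portugu\'es, E., Crujeiras, R.~M., and Gonz\'alez-Manteiga, W. (2013). Kernel density estimation for directional-linear data. \emph{J. Multivariate Anal.}, 121:152--175. arXiv:1210.3214.

\bibitem[Garc\'ia-Portugu\'es et~al.(2015)]{GP2015}
Garc\'ia-Portugu\'es, E., Crujeiras, R.~M., and Gonz\'alez-Manteiga, W. (2015). Central limit theorems for directional and linear random variables with applications. \emph{Statist. Sinica}, 25:1207--1229.

\bibitem[Garc\'ia-Portugu\'es and Meil\'an-Vila(2025)]{GP2025}
Garc\'ia-Portugu\'es, E. and Meil\'an-Vila, A. (2025). Kernel density estimation with polyspherical data and its applications. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2521898.

\bibitem[Hall(1982)]{Hall1982}
Hall, P. (1982). \emph{Rates of Convergence in the Central Limit Theorem}. Pitman.

\bibitem[Hall(1991)]{Hall1991}
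Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. \emph{Statistics}, 22:215--232.

\bibitem[Hall and Barbour(1984)]{HallBarbour1984}
Hall, P. and Barbour, A.~D. (1984). Reversing the Berry--Esseen inequality. \emph{Proc. Amer. Math. Soc.}, 90:107--110.

\bibitem[Hall et~al.(1987)]{Hall1987}
Hall, P., Watson, G.~S., and Cabrera, J. (1987). Kernel density estimation with spherical data. \emph{Biometrika}, 74:751--762.

\bibitem[H\"oglund(1970)]{Hoglund1970}
H\"oglund, T. (1970). On the convergence of convolutions of distributions with regularly varying tails. \emph{Z. Wahrsch. Verw. Gebiete}, 15:263--272.

\bibitem[Kabluchko(2011)]{Kabluchko2011}
Kabluchko, Z. (2011). Functional limit theorems for sums of independent geometric L\'evy processes. \emph{Bernoulli}, 17:942--968.

\bibitem[Parzen(1962)]{Parzen1962}
Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Ann. Math. Statist.}, 33:1065--1076.

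\end{thebibliography}

\end{document}
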